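# Type II Errors for Current Status Data: Expansions for the Likelihood Ratio, Score and Wald Tests

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee and Wellner (2005) compared likelihood ratio, score and Wald tests of $F(t_0)=\theta$ with current status data, using simulations and the rates at which the statistics diverge. We ask how often each test, at a fixed level, fails to reject a false hypothesis. Assuming positive continuous densities between $t_0$ and the $\theta$-quantile of $F$, we expand the logarithm of the type II error probability to three terms. The expansion covers fixed alternatives and, under uniform versions of the assumptions, all sequences with $n^{1/3}|F(t_0)-\theta|\to\infty$.

At a fixed alternative, all the tests share the optimal term of order $n$. The next term has order $n^{2/3}$ for the Wald test (with nonrandom scaling). For the other tests it has order $n^{1/2}$ and depends on the test only through its critical value. A common term of order $n^{1/3}$ involves the first zero of the Airy function. For these alternatives, at every level and for large $n$: (a) the score tests beat the likelihood ratio test, which beats the Wald test; and (b) all of them are beaten by a minimum distance form of the Wald test, which needs neither the constrained estimator nor estimates of nuisance parameters.

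KEYWORDS: Airy function, greatest convex minorant, Hodges–Lehmann efficiency, large deviations, likelihood ratio statistic, score statistic, Wald statistic

## 1 Introduction

A test can be judged by how fast its chance of missing a false hypothesis tends to zero. We compute this rate, with two correction terms, for the standard tests in a basic monotone function problem.

**Current Status Data:** A failure time $X$ with distribution function $F$ is inspected once, at an independent time $T$ with continuous distribution function $G$. Only $T$ and $\Delta=1\{X\le T\}$ are recorded. From $n$ independent copies of $(\Delta,T)$ we wish to test $H_0:F(t_0)=\theta$.

Banerjee and Wellner (2005), henceforth BW, introduced three score statistics for $H_0$. They compared them with a Wald statistic and with the likelihood ratio statistic of Banerjee and Wellner (2001). Their limit laws under contiguous alternatives did not yield a ranking, so they turned to simulations and to the growth of the statistics under a fixed alternative. The Wald statistic grows like $n^{2/3}$ and the others like $n$, and they took this as evidence against the Wald test. But the power $3/2$ of the Wald statistic defines the same test and grows like $n$. What matters is the probability that a statistic fails to grow, and this does not seem to have been studied.

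The leading term of that probability is the efficiency index of Hodges and Lehmann (1956). Second terms are known for finite sample spaces. Strassen (1962) treated the Neyman–Pearson test. Harsha, Ravi and Koch (2024) showed that a large class of divergence tests share one second term, of the form found in (4.2) below, with a chi-square critical value. For isotonic estimators, exponential bounds with unspecified constants are available (e.g. Durot (2002)), and Groeneboom (1989) found the exact tail of the limit law. Our third term comes from a random walk with an area penalty, as in Mallein (2015) and Ioffe, Shlosman and Velenik (2015). We estimate it by the blocking method of Mogul'skii (1974).

Section 2 defines the statistics, including a new one, and section 3 orders their critical values. The expansions are in section 4. Section 5 applies them to the local alternatives simulated by BW, and section 6 gives conclusions. Proofs are in section 7.

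## 2 The Likelihood Ratio, Score and Wald Statistics

Write $v(u)=u(1-u)$ and $v=v(\theta)$. Let $\mathbb F_n$ be the MLE of $F$, let $\mathbb F_n^0$ be the MLE under $H_0$, and let $2\log\lambda_n$ be twice the difference of their log-likelihoods. Put $\hat\theta=\mathbb F_n(t_0)$. This may be any number between the fitted values at the two observation times adjacent to $t_0$. The score and Wald statistics of BW are

$$T_{n,j}=\sum_{i=1}^n\frac{(\mathbb F_n(T_i)-\mathbb F_n^0(T_i))^2}{v_{j,i}},\quad j=1,2,3,\qquad W_n=\frac{n^{2/3}(\hat\theta-\theta)^2}{(b\,v(\hat\theta))^{2/3}} .$$

Here $v_{1,i}=v$, $v_{2,i}=v(\mathbb F_n(T_i))$, $v_{3,i}=v(\mathbb F_n^0(T_i))$, and $0/0=0$. The constant $b$ stands for $f(t_0)/(2g(t_0))$, where $f$ and $g$ are the densities of $F$ and $G$. As in the simulations of BW, we take $b$ to be nonrandom.

**A minimum distance Wald statistic:** In parametric models the Wald statistic is also the squared distance, in the information metric, from the MLE to the null hypothesis; see Kodde and Palm (1986). Here that definition gives a different statistic,

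$$U_n=\frac1v\Big\{\sum_{T_i\le t_0}(\mathbb F_n(T_i)-\theta)_+^2+\sum_{T_i>t_0}(\theta-\mathbb F_n(T_i))_+^2\Big\}.$$

All these statistics are expressed through two random walk maxima. Let $M_-(u)$ be the maximum over $k\ge0$ of $\sum(\Delta_i-u)$, summed over the $k$ observation times nearest to $t_0$ on the left. Let $M_+(u)$ be the corresponding maximum of $\sum(u-\Delta_i)$ on the right. Both functions are convex, $M_-$ is nonincreasing, and $M_+$ is nondecreasing.

**Proposition 2.1** *We have $M_-(\hat\theta)=M_+(\hat\theta)$. If $\hat\theta\ge\theta$, then*

$$2\log\lambda_n=2\int_\theta^{\hat\theta}\frac{M_-(u)-M_+(u)}{v(u)}\,du,\qquad U_n=\frac2v\int_\theta^{\hat\theta}\{M_-(u)-M_-(\hat\theta)\}\,du,$$

$$T_{n,1}=U_n+\frac2v\int_\theta^{\hat\theta}\{M_+(u)-M_+(\theta)\}\,du,$$

*and*

$$U_n\le T_{n,1}\le D_n\equiv\frac2v\int_\theta^{\hat\theta}\{M_-(u)-M_+(u)\}\,du .$$

*Wherever $\mathbb F_n$ and $\mathbb F_n^0$ differ at an observation time, both lie between $\theta$ and $\hat\theta$.*

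## 3 Limit Theory Under the Null Hypothesis

The tests are calibrated under the following condition.

**Assumption A:** $F(t_0)=\theta\in(0,1)$, and $F$ and $G$ have positive continuous densities near $t_0$.

Let $W$ be two-sided Brownian motion. Let $g_{1,1}$ be the slope of the greatest convex minorant of $W(z)+z^2$, and let $g_{1,1}^0$ be its constrained version, as in BW. Under Assumption A, Theorem 3.1 of BW states that

$$2\log\lambda_n\to_d\mathbb D=\int\{g_{1,1}^2-(g^0_{1,1})^2\},\qquad T_{n,j}\to_d\mathbb T=\int(g_{1,1}-g^0_{1,1})^2,\qquad W_n\to_d g_{1,1}(0)^2 .$$

**Theorem 3.1** *(i) Under Assumption A,*

$$U_n\to_d\mathbb U=\int_{-\infty}^0(g_{1,1})_+^2+\int_0^\infty(-g_{1,1})_+^2 .$$

*(ii) The variables $\mathbb U$, $\mathbb T$ and $\mathbb D$ have continuous distributions.*

*(iii) For every $\alpha\in(0,1)$, their upper $\alpha$-quantiles satisfy $0<c_U<c_T<c_D$.*

We write $c_W$ for the upper $\alpha$-quantile of $g_{1,1}(0)^2$. By the Cameron–Martin theorem, (ii) extends to the limits $\mathbb D_\phi$ and $\mathbb T_\phi$ under contiguous alternatives, as BW conjectured.

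## 4 Limit Theory Under Fixed and Intermediate Alternatives

Now $F$ and $\theta$ may depend on $n$, while $G$ and $t_0$ are fixed.

**Assumption C:** There are a compact interval $J$ and a constant $\kappa>0$, not depending on $n$, with the following properties.

1. $G$ has a positive continuous density $g$ on $J$.
2. On $J$ we have $\kappa\le F\le1-\kappa$, and $\kappa\le(F(t)-F(s))/(t-s)\le1/\kappa$ for $s<t$.
3. The point $t_0$, and a point $t_1$ with $F(t_1)=\theta$, lie in $J$ at distance at least $\kappa$ from its ends. On the interval $\mathcal I$ between them, $F$ has a derivative $f$ whose modulus of continuity is bounded uniformly in $n$.
4. $N\equiv n^{1/3}|F(t_0)-\theta|\to\infty$.

A fixed alternative satisfies Assumption C if $F$ and $G$ have positive continuous densities near the closure of $\mathcal I$.

For $t\in\mathcal I$ put

$$k(t)=\theta\log\frac{\theta}{F(t)}+(1-\theta)\log\frac{1-\theta}{1-F(t)},\qquad \psi(t)=|\operatorname{logit}F(t)-\operatorname{logit}\theta|,$$

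and let $k=\psi=0$ elsewhere. Define

$$I=I(\theta)=-\log\int e^{-k}\,dG,\qquad d\tilde G=e^{I-k}\,dG .$$

Let $\tilde g$ be the density of $\tilde G$ on $J$, and let $-\omega=-2.338\ldots$ be the largest zero of the Airy function Ai. The remaining coefficients are

$$B=(bv)^{1/3}\int\psi\,d\tilde G,\qquad V=v\int\psi^2\,d\tilde G,\qquad A=\omega\int_{\mathcal I}\Big(\frac{v\,\tilde g(t)\,\psi'(t)^2}{2}\Big)^{1/3}dt .$$

On $\mathcal I$ we have $\psi(t)\asymp|t-t_1|$ and $k(t)\asymp(t-t_1)^2$. Therefore

$$nI\asymp N^3,\qquad n^{2/3}B\asymp N^2,\qquad \sqrt{nV}\asymp N^{3/2},\qquad n^{1/3}A\asymp N .$$

**Theorem 4.1** *Suppose that Assumption C holds, and that $x$ and $b$ are nonrandom and stay in a compact subset of $(0,\infty)$.*

*(i) If $F(t_0)>\theta$, then*

$$\log P(\mathbb F_n(t_0)\le\theta)=-nI-n^{1/3}A\,(1+o(1)).\tag{4.1}$$

*If $F(t_0)<\theta$, the same holds for $P(\mathbb F_n(t_0)\ge\theta)$.*

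*(ii) If $R_n$ is any of $2\log\lambda_n$, $T_{n,1}$, $T_{n,2}$, $T_{n,3}$ and $U_n$, then*

$$\log P(R_n\le x)=-nI+\sqrt{x\,nV}-n^{1/3}A\,(1+o(1)).\tag{4.2}$$

*(iii) The event $W_n\le x$ confines $\hat\theta$ to a nonrandom interval. If $\theta^*$ is its endpoint on the side of $F(t_0)$, then*

$$\log P(W_n\le x)=-nI(\theta^*)-n^{1/3}A\,(1+o(1)),\tag{4.3}$$

*and $nI(\theta^*)=nI-\sqrt x\,n^{2/3}B\,(1+o(1))$.*

Theorems 3.1 and 4.1 together rank the tests.

**Corollary 4.1** *Fix $\alpha\in(0,1)$. Let $\beta_U$, $\beta_T$, $\beta_D$ and $\beta_W$ be the type II error probabilities of the tests based on $U_n$, any one $T_{n,j}$, $2\log\lambda_n$ and $W_n$, with critical values $c_U$, $c_T$, $c_D$ and $c_W$. Under the assumptions of Theorem 4.1,*

$$\log\frac{\beta_T}{\beta_U}\sim(\sqrt{c_T}-\sqrt{c_U})\sqrt{nV},\qquad \log\frac{\beta_D}{\beta_T}\sim(\sqrt{c_D}-\sqrt{c_T})\sqrt{nV},$$

$$\log\frac{\beta_W}{\beta_D}\sim\sqrt{c_W}\,n^{2/3}B .$$

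*All three expressions tend to $+\infty$.*

Suppose instead that $b$ is estimated, and that the estimate is confined to a fixed compact subset of $(0,\infty)$. The acceptance region then lies between two of those in (iii), so $\log(\beta_W/\beta_D)$ is still of order $N^2$.

**Optimality of the first term:** Fix the alternative. Let $Q$ be the law of $(\Delta,T)$ under which $T\sim\tilde G$ and the success probability is $\theta$ on $\mathcal I$ and $F$ elsewhere. Its Kullback–Leibler divergence from the true law is $I$. Small changes on $J$ give laws satisfying Assumption A whose divergences are arbitrarily close to $I$. By Stein's lemma, every test with asymptotic level $\alpha$ at all laws satisfying Assumption A therefore has $\liminf n^{-1}\log\beta\ge-I$. Each test above attains this bound, including the Wald test.

**The second term:** By Strassen's expansion, the most powerful level $\alpha$ test of $Q$ against the true law has

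$$\log\beta=-nI+z_\alpha\sqrt{nV}+O(\log n),$$

where $z_\alpha$ is the upper normal quantile. At $\alpha=.05$ we have $z_\alpha=1.645$, while the Monte Carlo quantiles in BW give $\sqrt{c_D}\approx1.51$ and $\sqrt{c_T}\approx1.26$. There is no contradiction, because $Q$ violates Assumption A and the tests need not hold their level there. Corollary 4.1 compares tests calibrated pointwise under Assumption A, as they are in BW.

**The third term:** Keep $F$ fixed and put $|F(t_0)-\theta|=z\,\{4vf(t_0)/(ng(t_0))\}^{1/3}$. If $\theta\to F(t_0)$, then $nI\sim\frac23z^3$ and $n^{1/3}A\sim2^{1/3}\omega z$. These are the two exponents in the tail of Chernoff's density (Groeneboom (1989), Corollary 3.4). Thus (4.1) carries that tail formula over to the estimator itself, out to deviations of order one.

## 5 Limit Theory Under Local Alternatives

The Monte Carlo study of BW is built on the contiguous alternatives

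$$F_n(t)=F(t)+\eta f(t_0)\,\big(rn^{-1/3}-|t-t_0|\big)_+ .$$

Here $(F,G)$ satisfies Assumption A, $0<\eta<1$, and $r>0$. Take $b=f(t_0)/(2g(t_0))$ and put

$$\rho_r^2=\frac{\eta^3f(t_0)^2g(t_0)\,r^3}{3(1+\eta)\,v}.$$

For each test in Corollary 4.1, let $\beta(r)$ be a limit point of its type II error probability as $n\to\infty$. For the likelihood ratio and score tests, $\beta(r)$ equals $P(\mathbb D_\phi\le c_D)$ and $P(\mathbb T_\phi\le c_T)$ in the notation of BW.

**Corollary 5.1** *As $r\to\infty$, the tests based on $U_n$, $T_{n,j}$ and $2\log\lambda_n$ satisfy*

$$\log\beta(r)=-\tfrac12\rho_r^2+\sqrt x\,\rho_r-(\omega+o(1))\big(\tfrac32\rho_r^2\big)^{1/3},$$

*with $x=c_U$, $c_T$ and $c_D$ respectively. The Wald test satisfies*

$$\log\beta(r)=-\frac12\Big\{\rho_r^{2/3}-\frac{\sqrt{c_W}}{(6+6\eta)^{1/3}}\Big\}^3-(\omega+o(1))\big(\tfrac32\rho_r^2\big)^{1/3}.$$

*In particular, for all large $r$ the limiting powers are strictly ordered as in Corollary 4.1.*

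This agrees with the ordering that BW observed for their widest alternative, $r=2$ (their Table 5).

## 6 Conclusions

Under Assumption C and at any fixed level we have found the following.

(i) The likelihood ratio, score and Wald tests agree to first order.

(ii) At second order the Wald test is the worst, and every score test beats the likelihood ratio test. This holds whichever statistic grows faster in Theorem 5.1(v) of BW.

(iii) The weakness of $W_n$ is not shared by the minimum distance statistic $U_n$, which beats all five tests of BW.

At a fixed alternative these differences can be read as sample sizes. To match a score test based on $n$ observations, the likelihood ratio test needs about $(\sqrt{c_D}-\sqrt{c_T})\sqrt{nV}/I$ more observations. The Wald test needs about $\sqrt{c_W}\,n^{2/3}B/I$ more.

Our expansions do not separate the three score statistics, and they give no ranking when $N$ stays small. We have not tabulated the quantiles of $\mathbb U$.

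## 7 Proofs

**Proof of Proposition 2.1.** Let $\ell_i$ and $r_i$ be the isotonic regressions of the $\Delta_i$, computed separately from the observations with $T_i\le t_0$ and with $T_i>t_0$. The MLE subject to $F(t_0)=u$ equals $\ell_i\wedge u$ on the left and $r_i\vee u$ on the right (Banerjee and Wellner (2001)). Taking $u=\theta$ gives $\mathbb F_n^0$, and taking $u=\hat\theta$ gives $\mathbb F_n$. This proves the last assertion.

An isotonic regression preserves the sum of the data over each of its level sets. Hence

$$M_-(u)=\sum(\ell_i-u)_+,\qquad M_+(u)=\sum(u-r_i)_+ ,$$

and the constrained log-likelihood has derivative $\{M_-(u)-M_+(u)\}/v(u)$ in $u$. This gives the formula for $2\log\lambda_n$. The residuals of $\mathbb F_n$ sum to zero, and their sum is $M_-(\hat\theta)-M_+(\hat\theta)$.

For $\hat\theta\ge\theta$ we have

$$vU_n=\sum(\ell_i\wedge\hat\theta-\theta)_+^2,\qquad v(T_{n,1}-U_n)=\sum(\hat\theta-r_i\vee\theta)_+^2 .$$

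The stated integrals follow term by term. Finally,

$$D_n-U_n=\frac2v\int_\theta^{\hat\theta}\{M_+(\hat\theta)-M_+(u)\}\,du,\tag{7.1}$$

which is at least $T_{n,1}-U_n$ because $M_+$ is convex. □

**Proof of Theorem 3.1.** (i) Put $X_n(z)=n^{1/3}(\mathbb F_n(t_0+n^{-1/3}z)-\theta)$. We use three results of BW (Theorem 8.1, Lemma 8.2 and Proposition 8.1). The process $X_n$ converges, finite-dimensionally and in each $L_2[-K,K]$, to a rescaled copy of $g_{1,1}$. Moreover, $\mathbb F_n=\mathbb F_n^0$ outside $t_0\pm Kn^{-1/3}$ with probability close to one when $K$ is large.

Only observations at which $\mathbb F_n\ne\mathbb F_n^0$ contribute to $U_n$. Since $X_n$ is monotone and bounded in probability on compact sets, the sums may be replaced by integrals:

$$U_n=\frac{g(t_0)}v\Big\{\int_{-\infty}^0(X_n)_+^2+\int_0^\infty(-X_n)_+^2\Big\}+o_p(1).$$

The scaling constants cancel exactly as they do for $T_{n,1}$, and (i) follows.

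(ii) Put $X(z)=W(z)+z^2$. Let $M_-(u)$ and $M_+(u)$ now be the maxima of $uz-X(z)$ over $z\le0$ and $z\ge0$. Almost surely both are positive for all $u$, and $\hat u=g_{1,1}(0)$ is the unique point at which they agree. On $\{\hat u>0\}$ the formulas for $U_n$, $T_{n,1}$ and $D_n$ hold for $\mathbb U$, $\mathbb T$ and $\mathbb D$, with $(\theta,\hat\theta,v)$ replaced by $(0,\hat u,1)$. The verification is the same, with integrals in place of sums. In particular $\mathbb U\le\mathbb T\le\mathbb D$, and reflection gives these inequalities on $\{\hat u<0\}$ too.

Let $\zeta(z)=(z\wedge0)\vee(-1)$. We can write $X=X'+\xi\zeta$, where $\xi=X(0)-X(-1)$ is Gaussian and independent of $X'$. Fix $X'$ and increase $\xi$. Then $M_+$ is unchanged and $M_-$ increases strictly, so $\hat u$ increases strictly. The slope $\ell$ of the convex minorant of $X$ on $(-\infty,0]$ does not decrease, by the min-max formula.

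Since $M_-(\hat u)>0$, we have $\ell>\hat u$ on an interval. So $\mathbb U=\int_{-\infty}^0(\ell\wedge\hat u)_+^2$ increases strictly while $\hat u>0$. The differences $\mathbb T-\mathbb U$ and $\mathbb D-\mathbb U$ are nondecreasing functions of $\hat u$, by Proposition 2.1 and (7.1). Hence none of the three variables has an atom on $\{\hat u>0\}$. Reflection treats $\{\hat u<0\}$, and $P(\hat u=0)=0$.

(iii) Fix $\gamma,\epsilon>0$. The following three events are independent and have positive probability:

- $X$ is within $\epsilon$ of $3\gamma z$ on $[-1,0]$ and of $\gamma z$ on $[0,1]$;
- $X(z)-X(1)\ge4\gamma(z-1)-\epsilon$ for all $z\ge1$;
- $X(z)-X(-1)\ge-\epsilon$ for all $z\le-1$.

On their intersection, $M_-(u)$ and $M_+(u)$ are within $2\epsilon$ of $(3\gamma-u)_+$ and $(u-\gamma)_+$ for $0\le u\le4\gamma$. For small $\epsilon$ it follows that $\hat u$ is close to $2\gamma$ and $(\mathbb U,\mathbb T,\mathbb D)$ is close to $(4,5,7)\gamma^2$.

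Thus $P(\mathbb U<x<\mathbb T)>0$ and $P(\mathbb T<x<\mathbb D)>0$ for every $x>0$. Together with (ii) and $\mathbb U\le\mathbb T\le\mathbb D$, this proves (iii). □

To prepare for the proof of Theorem 4.1 we record two standard estimates. Put $\mu=2^{-1/3}\omega$.

**Lemma 7.1** *Let $a$ and $\sigma$ range over a compact subset of $(0,\infty)$, and let $Y=y+\sigma W$.*

*(a) There is a constant $C$ such that, for all large $L$,*

$$E\exp\Big\{-a\int_0^L\big(\max_{[0,L]}Y-Y(s)\big)\,ds\Big\}\le CL\,e^{-\mu(a\sigma)^{2/3}L}.$$

*(b) For each $\epsilon\in(0,1/2)$ there is $c_\epsilon>0$ such that, for all large $L$ and all $y\in[\epsilon,1]$,*

$$E\Big[e^{-a\int_0^LY};\ \min_{[0,L]}Y>0,\ Y(L)\in(\epsilon,1)\Big]\ge c_\epsilon\,e^{-\mu(a\sigma)^{2/3}L}.$$

**Proof.** Brownian scaling reduces us to $a=\sigma=1$, with the intervals in (b) rescaled by a factor bounded away from $0$ and $\infty$. Let $P_L$ be the Feynman–Kac semigroup of $-\frac12\partial_y^2+y$ on $(0,\infty)$, killed at $0$. This operator has discrete spectrum. Its lowest eigenvalue is $\mu$, with normalized eigenfunction $e(y)\propto\operatorname{Ai}(2^{1/3}y-\omega)$, which is positive on $(0,\infty)$.

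We have $P_11(y)\le e^{-y+1/6}$, so $P_11\in L_2$. Integrating over the starting point gives

$$\frac1L\,E\,e^{-\int_0^L(\max W-W)}=\int_0^\infty P_L1(y)\,dy=\langle P_11,P_{L-2}P_11\rangle\le Ce^{-\mu L}.$$

This is (a). The kernel of $P_1$ is dominated by the Gaussian kernel, so $P_1$ maps $L_2$ boundedly into $L_\infty$. By the spectral gap, $e^{\mu L}P_L1_K\to\langle e,1_K\rangle e$ uniformly, and uniformly over intervals $K$ of bounded length. This gives (b). □

**Proof of Theorem 4.1.** By the reflection $(\Delta,T)\mapsto(1-\Delta,-T)$ we may assume that $\delta=F(t_0)-\theta>0$. Then $\mathcal I=(t_1,t_0]$. Put

$$\psi_0=\psi(t_0)\asymp\delta,\qquad \rho=\sqrt{nV},\qquad \rho_T^2=v\sum_i\psi(T_i)^2 .$$

Constants $c$ and $C$ do not depend on $n$. They do not depend on the parameters $L$ and $\epsilon$ below unless this is indicated.

*Step 1: change of measure.* Define $Q$ as in section 4. The density of the true law with respect to $Q$ is $\exp\{-I+\psi(T)(\Delta-\theta)\}$. For $t\le t_0$ put $S(t)=\sum_{t\le T_i\le t_0}(\Delta_i-\theta)$. Then for every event $\mathcal E$,

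$$P(\mathcal E)=e^{-nI}E_Q[e^Z;\mathcal E],\qquad Z=\sum_i\psi(T_i)(\Delta_i-\theta)=\int_{\mathcal I}\psi'(t)S(t)\,dt .\tag{7.2}$$

We write $Q_T$ and $E_T$ for $Q$-probability and expectation given the observation times.

Fix a large $L$. Cut $\mathcal I$ into $m=\lceil n^{1/3}|\mathcal I|/L\rceil$ equal cells, numbered $q=1,\dots,m$ starting from $t_0$. Then $m\asymp N/L$. Call the design *regular* if both of the following hold:

- each subinterval of $J$ of length at most $Ln^{-1/3}$ contains a number of $T_i$ within $n^{5/8}$ of its $Q$-expectation;
- $|\rho_T-\rho|\le n^{-1/24}N$.

By Bernstein's inequality, for large $n$,

$$Q(\text{the design is not regular})\le\exp(-c_Ln^{7/12}).\tag{7.3}$$

For the first condition we use a union bound over intervals with endpoints on a grid of mesh $1/n$. For the second, a relative deviation $s\le1$ of $\rho_T^2$ has probability at most $2\exp(-cs^2n\delta)$, and we take $s\asymp N^{-1/2}n^{-1/24}$.

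Let $a_q$ and $\sigma_q^2$ be the values of $\psi'$ and $v\tilde g$ at the midpoint of cell $q$. They stay in a compact subset of $(0,\infty)$, and $\psi'$ and $v\tilde g$ vary by $o(1)$ on each cell. Hence

$$\mu L\sum_q(a_q\sigma_q)^{2/3}=n^{1/3}A+o(N).\tag{7.4}$$

Given a regular design, the increments of $n^{-1/3}S$ across cell $q$, with time running leftwards and multiplied by $n^{1/3}$, are approximated in law by $\sigma_qW$ on $[0,L]$. The approximation is uniform over cells and regular designs. Indeed, any sequence of these has a subsequence along which $\theta$, $a_q$ and $\sigma_q$ converge, and Donsker's theorem applies along it.

*Step 2: the observations to the right of $t_0$.* These have success probabilities at least $F(t_0)$. Let $\Lambda(s)=\log Ee^{s(\theta-\Delta)}$, where $\Delta$ is Bernoulli with mean $F(t_0)$. Then

$$\Lambda(\psi_0)=-k(t_0)\le-2\delta^2,\qquad \Lambda'(\psi_0)=0,\qquad \Lambda''\le1/4 .$$

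For a small constant $\epsilon_0>0$, the number $s_0=(1+\epsilon_0)\psi_0$ therefore satisfies $\Lambda(s_0)+s_0\epsilon_0\delta\le0$. Put $u_0=\theta+\epsilon_0\delta$. The maximal inequality for supermartingales gives, for every design,

$$Q_T(M_+(u_0)\ge y)\le e^{-s_0y},\qquad E_T\,e^{\psi_0M_+(u_0)}\le C .\tag{7.5}$$

Now fix $\epsilon\in(0,1/2)$, put $h=\epsilon n^{1/3}$, and let

$$\mathcal E_+=\{h\le M_+(\theta)\le n^{1/3}N^{1/4}\}.$$

We claim that, for regular designs and large $n$,

$$Q_T(\mathcal E_+)\ge e^{-C\epsilon N}.\tag{7.6}$$

Consider the first $\lceil4h/(\kappa\delta)\rceil=o(n^{2/3})$ observations on the right. They lie within $n^{-1/3}$ of $t_0$. Change their success probabilities to $\theta-\kappa\delta/2$, and call the new law $Q'$. Its Kullback–Leibler divergence from $Q_T$ is at most $C\epsilon N$. By Chebyshev's inequality, $Q'(M_+(\theta)\ge h)\to1$. The inequality

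$$Q'(\mathcal E)\log\frac1{Q_T(\mathcal E)}\le K(Q',Q_T)+\log2$$

then gives $Q_T(M_+(\theta)\ge h)\ge e^{-C\epsilon N}$. By (7.5), the upper restriction in $\mathcal E_+$ removes probability at most $e^{-cN^{5/4}}$. This proves (7.6).

*Step 3: the upper bound.* Number the observations to the left of $t_0$ by $j=1,2,\dots$, moving away from $t_0$, and let $S_j$ be the partial sums of $\Delta_j-\theta$. Put $y_j=(\ell_j\wedge\hat\theta-\theta)_+$. This sequence is nonincreasing. Define

$$\mathcal E_x=\Big\{\sum_j\frac{y_j^2}{v+y_j}\le x\Big\}.$$

The event $\{\hat\theta\le\theta\}$ is contained in $\mathcal E_0$. Each event $\{R_n\le x\}$ is contained in $\mathcal E_x$. For $U_n$ and the $T_{n,j}$ this follows from $v(\theta+s)\le v+s$, $s\ge0$. For the likelihood ratio statistic with $\hat\theta>\theta$, use $M_+(u)\le M_-(\hat\theta)$ for $u\le\hat\theta$ in Proposition 2.1:

$$2\log\lambda_n\ge\sum_j2\int_0^{y_j}\frac{y_j-s}{v(\theta+s)}\,ds\ge\sum_j\frac{y_j^2}{v+y_j}.$$

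We now bound $E_T[e^Z;\mathcal E_x]$, allowing $x=0$. Put $\Gamma(t)=\sum_{t\le T_j\le t_0}y_j$ and $M=M_-(\hat\theta\vee\theta)$. The partial sums of $\ell_j-\theta$ majorize $S_j$, and

$$\ell_j-\theta\le y_j+(\ell_j-\hat\theta\vee\theta)_+ .$$

Hence $S\le\Gamma+M$. By (7.2),

$$Z=\sum_j\psi(T_j)y_j+\psi_0M-\int_{\mathcal I}\psi'\,(\Gamma+M-S).\tag{7.7}$$

We treat the three terms in turn, on the event $\mathcal E_x$.

Call the first term $H$. By the Cauchy–Schwarz inequality,

$$H^2\le x\sum_j\psi(T_j)^2(v+y_j)\le x(\rho_T^2+\psi_0H).$$

Thus $H\le\sqrt x\,\rho_T+x\psi_0$.

For the second term, suppose first that $\hat\theta\le u_0$. Then $M\le M_-(\hat\theta)=M_+(\hat\theta)\le M_+(u_0)$. Suppose next that $\hat\theta>u_0$. Every $j$ with $\ell_j>\hat\theta$ then has $y_j\ge\epsilon_0\delta$. Since $\sum y_j^2\le2x$, there are at most $j_0=2x/(\epsilon_0\delta)^2$ such indices, and so $M\le\max_{0\le j\le j_0}S_j$. In both cases

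$$M\le M_+(u_0)+\max_{0\le j\le j_0}S_j .$$

Under $Q_T$ the two terms on the right are independent. The increments of $S_j$ have nonpositive means, and $\psi_0^2j_0\le C$. Hoeffding's maximal inequality therefore gives $E_T\exp(\psi_0\max_{j\le j_0}S_j)\le C$.

The integral in (7.7) is nonnegative. Using (7.5), we obtain for every design

$$E_T[e^Z;\mathcal E_x]\le Ce^{\sqrt x\rho_T}\le Ce^{C\sqrt n}.\tag{7.8}$$

For a regular design we also use the integral. Since $y_j\le\sqrt{2x/j}$, the oscillation of $\Gamma$ on cell $q\ge2$ is at most $C_Ln^{1/3}q^{-1/2}$. Since $S\le\Gamma+M$, on that cell

$$\Gamma(t)+M-S(t)\ge\max_{\text{cell }q}S-S(t)-C_Ln^{1/3}q^{-1/2}.$$

Consequently

$$\int_{\mathcal I}\psi'\,(\Gamma+M-S)\ge\sum_{q\ge2}\Xi_q-C_L\sqrt N,\qquad \Xi_q=\int_{\text{cell }q}\psi'(t)\Big(\max_{\text{cell }q}S-S(t)\Big)dt .$$

Each $\Xi_q$ depends only on the observations in its own cell. The first $j_0=O(n^{2/3}/N^2)$ observations lie in cell 1. So the $\Xi_q$ with $q\ge2$, the variable $M_+(u_0)$, and $\max_{j\le j_0}S_j$ are all independent under $Q_T$.

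By Step 1 and Lemma 7.1(a), for large $n$,

$$E_Te^{-\Xi_q}\le CL\exp\{-\mu(a_q\sigma_q)^{2/3}L\}.$$

Multiplying over $q$ and using (7.4), we get

$$\log E_T[e^Z;\mathcal E_x]\le\sqrt x\,\rho-n^{1/3}A+CN\frac{\log L}{L}+o(N).$$

By (7.3) and (7.8), the other designs contribute at most $\exp(-c_Ln^{7/12}/2)$ to $E_Q[e^Z;\mathcal E_x]$. This is negligible, since $N\le n^{1/3}$. Letting $n\to\infty$ and then $L\to\infty$ proves the upper bounds in (4.1) and (4.2).

*Step 4: the lower bound.* Fix a regular design, and again allow $x=0$. Put $x'=x(1-C_1\delta/\rho)$, where $C_1$ is a large constant, and define

$$y_j^*=\frac{\sqrt{x'}\,v\,\psi(T_j)}{\rho_T},\qquad \Gamma^*(t)=\sum_{t\le T_j\le t_0}y_j^*,\qquad Y=\Gamma^*+h-S .$$

The sequence $y_j^*$ is nonincreasing, and

$$\sum_j(y_j^*)^2=x'v,\qquad \sum_j\psi(T_j)y_j^*=\sqrt{x'}\rho_T,\qquad y_1^*\le\frac{C\delta}{\rho}\asymp n^{-1/3}N^{-1/2}.$$

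Let $\mathcal E_-$ be the event that $Y(t)>0$ for all $t\le t_0$, and that $n^{-1/3}Y\in(\epsilon,1)$ at the left end of every cell.

We first show that the tests accept on $\mathcal E_-\cap\mathcal E_+$. On this event, for $s\ge0$, we have $M_-(\theta+s)<h+\sum_j(y_j^*-s)_+$ and $M_+(\theta+s)\ge h$. Hence

$$M_-(\theta+s)-M_+(\theta+s)<\sum_j(y_j^*-s)_+ .\tag{7.9}$$

Taking $s=y_1^*$ shows that $\hat\theta<\theta+y_1^*$. For $x=0$ this gives $\hat\theta<\theta$, as required for (4.1).

For $x>0$ we have $\Gamma^*(t_1)\ge\sqrt{x'}\rho_T/\psi_0\ge cn^{1/3}N^{1/2}$. Thus, for large $n$,

$$M_-(\theta)\ge S(t_1)\ge\Gamma^*(t_1)-n^{1/3}>M_+(\theta),$$

and so $\hat\theta>\theta$. Integrating (7.9) gives $D_n\le\sum_j(y_j^*)^2/v=x'$. On $[\theta,\hat\theta]$ we have $v(u)\ge v-y_1^*$. Proposition 2.1 now shows that each $R_n$ is at most $(1+Cy_1^*)D_n$. This is at most $x$ if $C_1$ is large enough.

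Next we estimate the weight of the event. By (7.2) and regularity,

$$Z=\sqrt{x'}\rho_T+\psi_0h-\int_{\mathcal I}\psi'Y\ge\sqrt x\,\rho-o(N)-\int_{\mathcal I}\psi'Y .$$

The process $n^{-1/3}Y$ starts at $\epsilon$. Its drift across any one cell is $O_L(N^{-1/2})$, which tends to zero. Apply the Markov property at the ends of the cells, together with Step 1 and Lemma 7.1(b). For large $n$, cell $q$ contributes to $E_T[\exp(-\int\psi'Y);\mathcal E_-]$ a factor of at least

$$\tfrac12c_\epsilon\exp\{-\mu(a_q\sigma_q)^{2/3}L\}.$$

It remains to keep $Y$ positive to the left of $t_1$, where $\Gamma^*$ is constant. On $[t_1-n^{-1/3},t_1]$ the success probabilities are at most $\theta$. By comparison with a centered walk and Donsker's theorem, the increment of $S$ over this interval stays below $\epsilon n^{1/3}$ and ends below $-n^{1/3}$ with probability bounded away from zero.

Further to the left the success probabilities are at most $\theta-\kappa n^{-1/3}$. By Hoeffding's lemma, $\exp(8\kappa n^{-1/3}S)$ is a supermartingale there. So $S$ rises by a further $n^{1/3}$ with probability at most $e^{-8\kappa}$. The whole region to the left of $t_1$ thus costs only a positive factor depending on $\epsilon$.

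The two sides of $t_0$ are independent under $Q_T$. Combining the above with (7.4) and (7.6),

$$\log E_T[e^Z;\mathcal E_-\cap\mathcal E_+]\ge\sqrt x\,\rho-n^{1/3}A-N\Big(C\epsilon+\frac{C|\log(c_\epsilon/2)|}{L}+o(1)\Big).$$

The design is regular with $Q$-probability tending to one. Let $n\to\infty$, then $L\to\infty$, and then $\epsilon\to0$. This completes the proof of (i) and (ii).

*Step 5: the Wald test.* The event $W_n\le x$ is the event $n|\hat\theta-\theta|^3\le x^{3/2}b\,v(\hat\theta)$. By convexity this confines $\hat\theta$ to an interval containing $\theta$, with upper endpoint

$$\theta^*=\theta+(1+o(1))\sqrt x\,(bv/n)^{1/3}.$$

Therefore

$$P(\hat\theta\le\theta^*)-P(\hat\theta\le\theta)\le P(W_n\le x)\le P(\hat\theta\le\theta^*).\tag{7.10}$$

Since $\theta^*-\theta=o(\delta)$, Assumption C holds with $\theta^*$ in place of $\theta$. Between these two values, $A$ and $\int\psi\,d\tilde G$ change only by a factor $1+o(1)$. The derivative of $k$ with respect to $\theta$ is $-\psi$, so $I'(\theta)=-\int\psi\,d\tilde G$. It follows that

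$$nI(\theta)-nI(\theta^*)=\sqrt x\,n^{2/3}B\,(1+o(1))\asymp N^2 .$$

By (4.1), applied at $\theta$ and at $\theta^*$, the subtracted term in (7.10) is negligible. This gives (4.3). □

**Proof of Corollary 5.1.** On the interval $\mathcal I$, the density of $F_n$ is $f+\eta f(t_0)$, and $N=\eta f(t_0)r$. Fix $r$ and let $n\to\infty$. Taylor expansion gives

$$nV\to\rho_r^2,\qquad nI\to\tfrac12\rho_r^2,\qquad n^{1/3}A\to\omega\big(\tfrac32\rho_r^2\big)^{1/3}.$$

The limit of $nI(\theta^*)$ is obtained in the same way, with $N$ replaced by $N-\sqrt{c_W}\,(bv)^{1/3}$. For large $r$ this gives the cubic expression in the statement. Also $\beta(r)>0$, by contiguity.

Now take any sequence $r_i\to\infty$. Choose $n_i$ so large that $r_in_i^{-1/3}\to0$, that the four quantities above are within $1$ of their limits, and that the type II error probability is within a factor $2$ of $\beta(r_i)$. Since $\eta<1$, Assumption C holds along this sequence for a small fixed interval $J$. Theorem 4.1 then gives both expansions. □
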